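# The Price of Skipping: Sharp Convergence Rates for Federated Skip Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSkip shuffles local models among clients and averages them only every $\Delta$ rounds. Its existing convergence theorem assumes bounded gradients and makes no use of the shuffle. We remove that assumption, prove a faster last-iterate rate, and give a lower bound for every admissible non-increasing learning-rate schedule. With $R$ rounds and condition number $\kappa$, the noise and heterogeneity terms of the two bounds agree up to absolute constants whenever $\Delta\ge\log(e+\kappa/R)$ or $\Delta$ is bounded. They always agree within a factor $O(\log^{2/3}(e+\kappa/R))$. For $R\ge\kappa$, shuffling divides the heterogeneity error by a factor of order $\Delta$ at a fixed number of aggregations. At a fixed number of rounds, skipping does not improve the worst case, and for $R\ll\kappa$ it can cost an unavoidable logarithmic factor. We also determine, to the same precision, the best rate attainable by any data-independent routing of the models.

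## I. Introduction

FedAvg [1] saves communication by letting each client take $E$ local steps between aggregations. On non-IID data these steps pull the models toward different local optima. Fan et al. [2] proposed FedSkip to counter this effect: in most rounds the server permutes the models instead of averaging them, so that each model is trained by several clients.

For $L$-smooth, $\mu$-strongly convex clients and $T$ local steps in total, Theorem 1 of [2] bounds the mean squared distance to the optimum by an exponentially small term plus

$$
O\!\left(\frac{\sum_k p_k^2\sigma_k^2+L\Gamma+\Delta E^2G^2}{\mu^2T}\right).\tag{1}
$$

Here $p_k$ are client weights, $\sigma_k^2$ are noise variances, $\Gamma=F^\star-\sum_kp_kF_k^\star$, and $G$ bounds the stochastic gradients. The bound does not show linear speedup in the number $N$ of clients. It also leaves open whether skipping helps, a question that [2] addresses experimentally.

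We settle this question in the worst case. Let $\kappa=L/\mu$ and $R=T/E$, and let $\zeta^2$ be the mean squared norm of the client gradients at the optimum. For $\Delta\ge\log(e+\kappa/R)$, we show that the correct replacement for (1) is

$$
\Theta\!\left(\frac{\sigma^2}{\mu^2NT}+\frac{\sigma^2}{\mu^2T}\min\Big\{1,\frac{\kappa\Delta}{R}\Big\}+\frac{\zeta^2}{\mu^2R}\min\Big\{\frac{\kappa\Delta}{R},\ \log\Big(e+\frac\kappa R\Big)\Big\}\right).
$$

The upper bound holds for every $\Delta$.

Section II discusses earlier work. Section III describes the algorithm, our schedule and an alternative routing. Section IV states the results, and Section V concludes. All proofs are in the Appendix.

## II. Related Work

### A. Federated Learning with Model Exchange

Aggregation-delayed learning [3] and federated daisy-chaining [4] also redistribute models between aggregations. The latter has an $O(1/\sqrt{NT})$ non-convex guarantee under bounded gradients. Li and Lyu [5] analyze a single model that visits all clients in turn. In our notation, their heterogeneity term is $\tilde O(\kappa N\zeta^2/(\mu^2R^2))$. Yun et al. [6] give machines shifted copies of one data permutation, and our rotation applies that idea to clients. We know of no earlier lower bound for many shuffled models with periodic averaging.

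### B. Statistical Heterogeneity

Bound (1) follows the analysis of Li et al. [7]. Koloskova et al. [8] removed the gradient bound for FedAvg and for symmetric gossip. With one aggregation per $E\Delta$ steps, their heterogeneity term is $\tilde O(\kappa\Delta^2\zeta^2/(\mu^2R^2))$ and their initial error decays like $e^{-cR/(\kappa\Delta)}$. For FedSkip we obtain $\Delta$ in place of $\Delta^2$, and decay $e^{-T/(8\kappa)}$. Lower bounds and refined rates for FedAvg appear in [9]–[12]. FedAvg serves here only as a baseline. Control variates [13] remove the heterogeneity term by changing the local update, and are outside our lower bounds.

Several of our tools have precedents. The shifted iterates adapt an idea of Mishchenko et al. [14]. Square-root-logarithmic path lengths for gradient descent on quadratics appear in [15]. Piecewise quadratics that turn noise into bias come from [9], [10]. Our logarithmic lower bound uses the principle behind the examples of Baillon [16] and Hundal [17]: many small projections can turn a vector with little loss of norm. The schedule combines the standard devices of [18], [19].

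## III. FedSkip

### A. Preliminary

There are $N\ge2$ clients, all participating, and $w^\star$ minimizes $F=\frac1N\sum_kF_k$. All $N$ models start at $w_0$. In each *round* of $E$ steps, a permutation assigns the models to the clients. If client $k(i,\tau)$ holds model $i$ at step $\tau$, then

$$
w^i_{\tau+1}=w^i_\tau-\eta_\tau\big(\nabla F_{k(i,\tau)}(w^i_\tau)+\xi^i_\tau\big).
$$

After each *period* of $\Delta$ rounds, all models are replaced by their mean. We assume $\Delta\mid R$, and the output is the final mean $w_T$.

A *routing* is a distribution over sequences of permutations, independent of the objectives and samples. FedSkip uses independent uniform permutations. The case $\Delta=1$ is FedAvg.

Unequal weights $p_k$ are handled by replacing $F_k$ with $Np_kF_k$. Some such correction is necessary. Suppose models are weighted by the sample counts along their routes, as in [2], and $F_k=\frac\mu2\|w-c_k\|^2$. In expectation, one period then contracts toward
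$$\sum_k\Big(\frac{p_k}{\Delta}+\frac{\Delta-1}{\Delta N}\Big)c_k,$$
which in general differs from the weighted optimum $\sum_kp_kc_k$.

### B. Motivation

The following picture is informal. Put $h=\eta E$. Near the optimum, a client pushes its model by about $h\zeta$ in one round. These pushes cancel across models. For a single model they form a random walk, so the models spread by $h\zeta\sqrt\Delta$ rather than $h\zeta\Delta$. This is the benefit of shuffling.

When $Lh\gg1$, a round contains about $\log(Lh)$ time scales. A client can use them to turn a model, at little cost, toward the direction of its own push. Averaging in every round prevents this effect from accumulating, but skipping allows it.

### C. The Proposed Approach

**Halving schedule.** Let $b(\eta)$ be the largest of $1,E,E\Delta$ that does not exceed $1/(\eta\mu)$. Let $J$ be the largest positive integer with $64\kappa2^J\le T$, or $J=0$ if there is none. Run stages $j=0,\dots,J$ with rates $\eta^{(j)}=2^{-j}/(4L)$. For $j\ge1$, the length $n_j$ of stage $j$ is the least multiple of $b(\eta^{(j)})$ that is at least $3/(\eta^{(j)}\mu)$. Stage $0$ takes the remaining steps.

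**Rotation.** Draw one uniform permutation $\pi$, and in round $t$ send model $i$ to client $\pi((i+t)\bmod N)$. This routing is used only in Theorem 3.

## IV. Theoretical Analysis

### A. Notation and Assumptions

The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Smoothness and strong convexity).** Each $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Bounded variance).** Every gradient query uses a fresh independent sample. At client $k$, its error $\xi$ satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma_k^2$.

An *instance* satisfies both assumptions and
$$
\tfrac1N\textstyle\sum_k\sigma_k^2\le\sigma^2,\qquad \tfrac1N\sum_k\|\nabla F_k(w^\star)\|^2\le\zeta^2,\qquad\|w_0-w^\star\|\le D.
$$
One may always take $\zeta^2=2L\Gamma$. As in [2], a schedule is *admissible* if it is deterministic, non-increasing and takes values in $[0,1/(4L)]$. Put $\ell=\log(e+\kappa/R)$ and

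$$
\mathcal R_a(m)=\frac{\sigma^2}{\mu^2NT}+\frac{\sigma^2}{\mu^2T}\min\Big\{1,\frac{\kappa\Delta}R\Big\}+\frac{\zeta^2}{\mu^2R}\min\Big\{\frac{\kappa m}R,\ \Delta^a,\ \ell\Big\}.
$$

### B. Convergence Analysis

**Theorem 1 (Upper bound).** On every instance, FedSkip with the halving schedule satisfies
$$
\mathbb E\|w_T-w^\star\|^2\le2D^2e^{-T/(8\kappa)}+C\,\mathcal R_3(\Delta).
$$
With a constant rate $0<\eta\le1/(4L)$, the error is at most $2D^2e^{-\eta\mu T}+CB(\eta)$, where
$$
B(\eta)=\frac\eta\mu\Big[\frac{\sigma^2}N+\sigma^2\min\{1,\eta LE\Delta\}+E\zeta^2\min\{\eta LE\Delta,\ \Delta^3,\ \log(e+\eta LE)\}\Big].
$$

**Theorem 2 (Lower bound).** Let $\kappa\ge3$ and $E\Delta\ge2$. For every admissible schedule, there is an instance of dimension at most two on which FedSkip satisfies
$$
\mathbb E\|w_T-w^\star\|^2\ge c\,\big(D^2e^{-T/\kappa}+\min\{D^2,\mathcal R_1(\Delta)\}\big).
$$

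The minimum with $D^2$ is needed because the zero schedule is admissible. We have $\mathcal R_3=\mathcal R_1$ if $\Delta\ge\ell$ or $\Delta=1$, and hence for every $\Delta$ when $R\ge\kappa$. In all cases $\mathcal R_3\le\min\{\Delta^2,\ell^{2/3}\}\,\mathcal R_1$.

**Theorem 3 (Best routing).** Let $m=\min\{\Delta,N\}$. With the halving schedule, one of independent shuffling and rotation has error at most $2D^2e^{-T/(8\kappa)}+C\mathcal R_3(m)$ on every instance. Conversely, if $\kappa\ge3$ and $E\ge2$, Theorem 2 holds for every routing with $\mathcal R_1(m)$ in place of $\mathcal R_1(\Delta)$.

To compare with (1), suppose $\sigma,\zeta\le G$ and $T\ge\kappa$. Then $\mathcal R_3(\Delta)\le CE\log(e+E)G^2/(\mu^2T)$, so $\Delta E^2$ improves to $E\log(e+E)$. Moreover, once $R\ge\kappa\Delta$, every term of $\mathcal R_3(\Delta)$ except $\sigma^2/(\mu^2NT)$ decays as $T^{-2}$.

Our proofs do not rely on those of [2]. The exponent $-\mu T/2$ printed there should read $-T/(8\kappa)$ under its step restriction. Its Lemma 3 also uses $\|\sum a_i\|^2\le\sum\|a_i\|^2$, which fails in general.

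### C. Complexity Analysis

The following comparisons concern the terms $\mathcal R_a$.

*Equal numbers of aggregations.* Let $S=R/\Delta$ and $R\ge\kappa$. FedAvg with $S$ rounds of $E\Delta$ steps has heterogeneity term $\frac{\zeta^2}{\mu^2S}\min\{1,\kappa/S\}$. FedSkip divides it by $\Theta(\Delta)$ and has the same noise terms.

*Equal numbers of rounds.* The quantity $\mathcal R_1(\Delta)$ is non-decreasing in $\Delta$, so skipping gains at most a constant factor over FedAvg. For $R\le\kappa$ and $\Delta\ge\ell$, it multiplies the heterogeneity term by $\Theta(\ell)$.

*Linear speedup.* The rate $\sigma^2/(\mu^2NT)$ is attained once $S\ge\kappa N(1+E\zeta^2/\sigma^2)$. This number of aggregations does not grow with $T$. Without shuffling, and with $\zeta>0$, it must grow like $\sqrt T$.

*Routing.* Independent shuffling is optimal for $\Delta\le N$ and $R\ge\kappa$. For $\Delta>N$ and $R\ge\kappa\Delta$, rotation is optimal and divides the heterogeneity term by $\Theta(\Delta/N)$.

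## V. Conclusion

We have characterized the worst-case error of skip aggregation without bounded gradients, and identified the best data-independent routing. Two gaps remain. The constants in the exponential terms differ. Also, for $1\ll\Delta\ll\log(\kappa/R)$, we locate the heterogeneity factor only between $\Delta$ and $\min\{\Delta^3,\ell\}$. The results assume convexity and full participation, so they do not contradict the gains on neural networks reported in [2].

## Appendix

### A. Additional notations

Translate so that $w^\star=0$. Put $g_k=\nabla F_k(0)$ and $f_k(w)=F_k(w)-F_k(0)-\langle g_k,w\rangle$. Then

$$
\textstyle\sum_kg_k=0,\qquad\frac\mu2\|w\|^2\le f_k(w)\le\frac L2\|w\|^2,\qquad\|\nabla f_k\|^2\le2Lf_k.\tag{2}
$$

Write $\overline{\mathbb E}$ for expectation combined with the average over models, and $\|X\|_*^2=\overline{\mathbb E}\|X\|^2$. We suppress the model index, and $k$ denotes the model's current client. Assignments are bijections, so $\|g_k\|_*\le\zeta$ and $\|\xi_\tau\|_*\le\sigma$.

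Let $A_\tau=\|w_\tau\|_*^2$ and $\varphi_\tau=\overline{\mathbb E}f_k(w_\tau)$. For a rate $\eta\le1/(4L)$, put
$$
q=1-\eta\mu,\quad h=\eta E,\quad s(n)=n\eta\zeta+\sqrt n\,\eta\sigma,\quad s=s(E),\quad\Phi_k=\mathrm{Id}-\eta\nabla f_k.
$$
The map $\Phi_k$ is nonexpansive. We also use

$$
\eta\mu n\le1\ \Longrightarrow\ q^n\ge\tfrac14\ \text{ and }\ 1-q^n\ge\tfrac12\eta\mu n.\tag{3}
$$

### B. Proof of Theorem 1

We first state three lemmas for a constant rate. They are proved in Appendices C and D.

**Lemma 1 (One step).** For all $w$ and $k$,
$$
\|w-\eta\nabla F_k(w)\|^2\le q\|w\|^2-\eta f_k(w)-2\eta\langle g_k,w\rangle+2\eta^2\|g_k\|^2.\tag{4}
$$
Consequently,
$$
A_{\tau+1}\le qA_\tau-\eta\varphi_\tau-2\eta\overline{\mathbb E}\langle g_k,w_\tau\rangle+\eta^2(\sigma^2+2\zeta^2).\tag{5}
$$
If averaging follows the step, the expected empirical variance of the models being averaged may also be subtracted from the right side.

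**Lemma 2 (Movement within a round).** Index one round by $0,\dots,E$, with $w_E$ taken before any averaging. Put $\delta=\eta\sum_{t<E}\varphi_t$. Then:

(a) $\|\Phi_k^nw-w\|^2\le2\eta nf_k(w)$ for all $w$ and $n$;

(b) $\|w_{t+n}-\Phi_k^nw_t\|_*\le s(n)$ for $t+n\le E$;

(c) $\|w_t-w_0\|_*\le C\big(\sqrt{\delta\log(e+Lh)}+s\big)$ for $t\le E$.

**Lemma 3 (One stage).** Suppose the rate equals $\eta$ on the steps $[a,a+n)$, and $b(\eta)$ divides $a$ and $n$. Then $A_{a+n}\le2q^nA_a+CB(\eta)$.

The constant-rate claim is Lemma 3 with $a=0$ and $n=T$.

For the halving schedule, $n_j\le16\kappa2^j$ for $j\ge1$, so stage $0$ has at least $T/2$ steps. Since $b(\eta^{(0)})\mid\dots\mid b(\eta^{(J)})\mid T$, counting back from $T$ shows that Lemma 3 applies to every stage. Each stage $j\ge1$ has contraction factor at most $2e^{-3}<1/8$. The function $B$ is non-decreasing and $B(2\eta)\le4B(\eta)$. Therefore
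$$
A_T\le2D^2e^{-T/(8\kappa)}+C\sum_{j=0}^J8^{j-J}4^{J-j}B(\eta^{(J)}).
$$
Finally, $\eta^{(J)}\le32/(\mu T)$ and $B(1/(\mu T))=\mathcal R_3(\Delta)$. ∎

### C. Proof of Lemmas 1 and 2

For (4), expand the square. Then use $\langle\nabla f_k(w),w\rangle\ge f_k(w)+\frac\mu2\|w\|^2$ and $\eta^2\|\nabla f_k+g_k\|^2\le\eta f_k+2\eta^2\|g_k\|^2$. The noise adds at most $\eta^2\sigma^2$ in expectation. Averaging lowers the mean squared norm by exactly the empirical variance. This proves Lemma 1.

For Lemma 2(a), each application of $\Phi_k$ lowers $f_k$ by at least $\frac\eta2\|\nabla f_k\|^2$. Sum this over the steps and apply Cauchy–Schwarz.

For (b), nonexpansiveness shows that the left side $\varepsilon_n$ obeys $\varepsilon_{n+1}^2\le(\varepsilon_n+\eta\zeta)^2+\eta^2\sigma^2$. Induction gives $\varepsilon_n\le s(n)$.

For (c), let $n_0=\lceil1/(\eta L)\rceil$. If $t<2n_0$, summing the updates and using (2) gives
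$$
\|w_t-w_0\|_*\le\sqrt{2L\eta t\,\delta}+s\le\sqrt{5\delta}+s.\tag{6}
$$
Otherwise choose $K\ge1$ with $2^Kn_0\le t<2^{K+1}n_0$, so that $K\le\log_2(Lh)$. For $0\le l<K$, let $t_l$ minimize $\varphi$ on $I_l=[2^ln_0,2^{l+1}n_0)$, and put $\delta_l=\eta\sum_{j\in I_l}\varphi_j$. Set $t_K=t$. Since $t_{l+1}-t_l\le3|I_l|$, parts (a) and (b) give
$$
\|w_{t_{l+1}}-w_{t_l}\|_*\le\sqrt{6\delta_l}+s(3|I_l|).
$$
The first terms sum to at most $\sqrt{6K\delta}$. The second terms grow geometrically and sum to at most $Cs$. Adding (6) at time $t_0$ proves (c). ∎

### D. Proof of Lemma 3

We derive four estimates of the form $A_{a+n}\le2q^nA_a+C\rho$ and then choose among them.

**(i) Always, $\rho=\eta\sigma^2/\mu+\zeta^2/\mu^2$ is valid.**

By (2),
$$-\varphi_\tau-2\overline{\mathbb E}\langle g_k,w_\tau\rangle\le-\tfrac\mu2A_\tau+2\zeta\sqrt{A_\tau}\le2\zeta^2/\mu.$$
Insert this in (5) and iterate.

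**(ii) If $\mu h\le1$, then $\rho=\frac\eta\mu[\sigma^2+E\zeta^2\log(e+Lh)]$ is valid.**

The stage consists of whole rounds. Index one of them as in Lemma 2. Its permutation is independent of the models at its start, so $\overline{\mathbb E}\langle g_k,w_0\rangle=0$. By (3), (5) and Lemma 2(c),
$$
\begin{aligned}
A_E&\le q^EA_0-\tfrac\delta4+Ch\zeta\big(\sqrt{\delta\log(e+Lh)}+s\big)+E\eta^2(\sigma^2+2\zeta^2)\\
&\le q^EA_0+C\big(h^2\zeta^2\log(e+Lh)+E\eta^2\sigma^2\big),
\end{aligned}
$$
where the second line uses Young's inequality. Iterate over the rounds using (3).

**(iii) If $\mu h\Delta\le1$, then $\rho=\frac\eta\mu[\sigma^2/N+Lh\Delta(\sigma^2+E\zeta^2)]$ is valid.**

The stage consists of whole periods. Let $\bar\xi_t$ be the mean noise at step $t$. Define
$$
u^i_\tau=-\eta\sum_t\big(g_{k(i,t)}+\xi^i_t-\bar\xi_t\big),\qquad y^i_\tau=w^i_\tau-u^i_\tau,
$$
where the sum runs over the steps before $\tau$ in the current period. One step maps $y$ to $y-\eta\nabla f_k(w)-\eta\bar\xi$. Strong convexity gives
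$$\langle\nabla f_k(w),y\rangle\ge f_k(w)-f_k(u)+\tfrac\mu2\|y\|^2.$$
Together with (2), this yields
$$
\|y_{\tau+1}\|_*^2\le q\|y_\tau\|_*^2+\eta L\|u_\tau\|_*^2+\eta^2\sigma^2/N.\tag{7}
$$
Because $\sum_iu^i=0$, averaging the models and resetting $u$ replaces each $y^i$ by the mean of the $y^i$. So (7) also holds across aggregations.

The clients of a given model are independent and uniform across rounds. Hence $\|u_\tau\|_*^2\le2h^2\Delta\zeta^2+2\eta^2E\Delta\sigma^2$. Iterate (7), noting that $y=w$ at both ends of the stage.

**(iv) If $\mu h\Delta\le1$, then $\rho=\frac\eta\mu[\sigma^2+E\zeta^2\Delta^3]$ is valid.**

Let $v_j$ be the common model at the start of period $j=0,1,\dots$ of the stage. Define
$$
d_j^2=\frac1N\sum_k\mathbb E\Big[\min_z\big(\|v_j-z\|+\sqrt{hf_k(z)}\big)^2\Big].
$$
Taking $z=0$ gives $d_0^2\le A_a$. For $t\le E$ and any $z$, nonexpansiveness and Lemma 2(a) give
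$$
\|\Phi_k^tw-v_j\|\le\|w-v_j\|+2\|v_j-z\|+\sqrt{2hf_k(z)}.
$$
With Lemma 2(b), it follows that $\|w_\tau-v_j\|_*\le\Delta(2d_j+s)$ throughout period $j$. Also $\overline{\mathbb E}\langle g_k,v_j\rangle=0$.

Let $V_j$ be the expected variance removed at the end of the period. Let $\delta_j$ be the value of $\delta$ for its last round, and let $Q=q^{E\Delta}\ge1/4$. Lemma 1 gives
$$
\mathbb E\|v_{j+1}\|^2\le Q\,\mathbb E\|v_j\|^2-\tfrac14(V_j+\delta_j)+2h\Delta^2\zeta(2d_j+s)+E\Delta\eta^2(\sigma^2+2\zeta^2).\tag{8}
$$
Some step $t$ of the last round has $h\varphi_t\le\delta_j$. In the definition of $d_{j+1}$, take $z$ to be the model held by client $k$ at that step. Lemma 2(a) and (b) give
$$
d_{j+1}\le\sqrt{V_j}+(1+\sqrt2)\sqrt{\delta_j}+s,\qquad\text{so}\qquad d_{j+1}^2\le18(V_j+\delta_j)+2s^2.
$$
Put $Y_j=\mathbb E\|v_j\|^2+d_j^2/72$. Using $4h\Delta^2\zeta d_j\le Qd_j^2/72+Ch^2\Delta^4\zeta^2$ in (8), we obtain
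$$
Y_{j+1}\le QY_j+C(h^2\Delta^4\zeta^2+E\Delta\eta^2\sigma^2).
$$
Iterate, using $Y_0\le2A_a$ and (3).

**Combining the estimates.** If $Lh\Delta\le1$, use (iii). Otherwise $\log(e+Lh)\le2Lh\Delta$, so it suffices to obtain
$$\rho=\tfrac\eta\mu\big[\sigma^2+E\zeta^2\min\{\Delta^3,\log(e+Lh)\}\big].$$
If $\mu h>1$, estimate (i) gives this. If $\mu h\le1$, estimate (ii) gives the logarithm. The factor $\Delta^3$ then comes from (iv) when $\mu h\Delta\le1$, and from (i) when $\mu h\Delta>1$. ∎

### E. Proof of Theorem 2

Put $\Pi=\prod_\tau(1-\eta_\tau\mu)$ and $\omega_\tau=\prod_{t>\tau}(1-\eta_t\mu)$. First take $F_k(w)=\frac\mu2w^2$ and $w_0=D$, with independent symmetric noise $\pm\sigma$. The error equals
$$\Pi^2D^2+\frac{\sigma^2}N\sum_\tau\eta_\tau^2\omega_\tau^2,$$
and $\Pi^2\ge e^{-4\mu\sum\eta_\tau}\ge e^{-T/\kappa}$. If $\mu\sum\eta_\tau<1$, the error is at least $e^{-4}D^2$ and we are done. Assume from now on that

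$$
\mu\sum_\tau\eta_\tau\ge1,\qquad\text{so that}\qquad\sum_\tau\eta_\tau\omega_\tau=\frac{1-\Pi}\mu\ge\frac{1-1/e}\mu.\tag{9}
$$

Cauchy–Schwarz then gives the term $c\sigma^2/(\mu^2NT)$. The other terms come from two lemmas, valid under (9) for every routing.

**Lemma 4 (Wedge instance).** Split the steps into $S$ consecutive groups, each lying within a period and containing at least two steps. Let $\lambda=\min\{L/3,\mu S\}$ and $\theta=\sqrt{\mu/\lambda}$. For possibly random numbers $\beta_k$ with sum zero, set
$$
F_k(x,y)=\tfrac\mu2(x^2+y^2)+\tfrac\lambda2\big[(y-\theta x)_+^2+(-y-\theta x)_+^2\big]-\beta_ky.
$$
These functions satisfy Assumption 1, and $w^\star=0$. Start at $0$, let the noise $\xi_\tau$ act on $y$ only, and put $\gamma_\tau=\beta_{k(i,\tau)}-\xi_\tau$. Suppose that
$$\overline{\mathbb E}\Big|\sum a_\tau\gamma_\tau\Big|\ge\nu\sum a_\tau$$
for all deterministic $a_\tau\ge0$ supported in one group. Then
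$$
\mathbb E\|w_T\|^2\ge c\,\frac{\nu^2}{\mu^2S}\min\{1,\kappa/S\}.
$$

**Lemma 5 (Fan instance).** Let $M=\min\{\Delta,\lfloor\frac14\log_2(\kappa/R)\rfloor\}$. If $M\ge4$, there is a noiseless planar instance on which $\|w_T-w^\star\|^2\ge cM\zeta^2/(\mu^2R)$ for every sequence of permutations.

Let $X$ be a sum of independent symmetric variables $X_j$ with $\mathbb EX_j^4\le3(\mathbb EX_j^2)^2$. Then $\mathbb EX^4\le3(\mathbb EX^2)^2$, so Hölder's inequality gives
$$
\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}.\tag{10}
$$
Give $\lfloor N/2\rfloor$ clients the label $\epsilon_k=1$, equally many the label $-1$, and any remaining client the label $0$. At least two thirds of the labels are nonzero.

Apply Lemma 4 with the periods as groups, $\beta_k=\epsilon_k\zeta$, and noise $\pm\sigma$. A group contains $\Delta$ independent labels and $E\Delta$ independent noises. By Cauchy–Schwarz and (10), we may take $\nu^2=c(\sigma^2/E+\zeta^2)/\Delta$. The error is therefore at least
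$$
c\,\frac{\sigma^2/E+\zeta^2}{\mu^2R}\min\{1,\kappa\Delta/R\}.
$$
This supplies the second term of $\mathcal R_1(\Delta)$. If $M<4$, then $\min\{\Delta,\ell\}\le12$, so it supplies the third term too. If $M\ge4$, then $M\ge c\min\{\Delta,\ell\}$, and Lemma 5 supplies the third term. Taking the worst of these instances completes the proof. ∎

### F. Proof of Lemma 4

We have $\mu\le\lambda\le L/3$. The piecewise constant Hessian lies between $\mu I$ and $\mathrm{diag}(3\mu,\mu+2\lambda)$, so Assumption 1 holds. The average objective is nonnegative and vanishes at $0$.

The first coordinate stays nonnegative, and its update is
$$
x^+=(1-\eta\mu)x+\eta\lambda\theta(|y|-\theta x)_+\ge(1-2\eta\mu)x+\eta\sqrt{\lambda\mu}\,|y|.
$$
Let $I$ be the shortest final segment of steps with $\mu\sum_I\eta_\tau\ge1$. This sum is at most $13/12$. Averaging preserves $\overline{\mathbb E}x$, so
$$
\mathbb Ex_T\ge e^{-5}\sqrt{\lambda\mu}\sum_{\tau\in I}\eta_\tau\overline{\mathbb E}|y_\tau|.\tag{11}
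$$

Call a nonempty intersection of $I$ with a group a *block*. Number the steps of one block $1,\dots,n$. For $j<n$ we have $y_{j+1}=y_j-\eta_j\chi_j+\eta_j\gamma_j$, where $|\chi_j|\le2\lambda|y_j|$. Put
$$
t_j=\eta_1+\dots+\eta_j,\qquad z=t_n-\eta_1,\qquad\psi_j=\min\{t_j,\ t_n-t_j,\ 1/\lambda\}.
$$
Then $\psi_0=\psi_n=0$ and $|\psi_j-\psi_{j-1}|\le\eta_j$. Summation by parts gives $|\sum\psi_j\eta_j\gamma_j|\le3\sum\eta_j|y_j|$. Hence
$$
\sum_j\eta_j\overline{\mathbb E}|y_j|\ge\frac\nu3\sum_j\psi_j\eta_j.\tag{12}
$$

The rates are non-increasing, so $\sum\psi_j\eta_j$ is at least the area under the concave polygon through the points $(t_j,\psi_j)$. That area is at least $\frac12t_n\max_j\psi_j$. Moreover, $\max_j\psi_j\ge\min\{z/3,1/\lambda\}$. Indeed, if $\eta_1\ge t_n/3$ we take $j=1$, and otherwise some $t_j$ lies in $[t_n/3,2t_n/3]$. Thus
$$
\sum_j\psi_j\eta_j\ge\tfrac z6\min\{z,1/\lambda\}.\tag{13}
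$$

From the third block on, the first rate of a block is at most the value $z$ of the preceding block, which is a whole group of at least two steps. Summing over blocks gives $1/\mu\le2\sum z+1/(2L)$, so $\sum z\ge1/(3\mu)$.

There are at most $S$ blocks. Those with $z\ge1/(6\mu S)$ therefore contribute at least $1/(6\mu)$ to $\sum z$. Since $1/\lambda\ge1/(\mu S)$, the right sides of (13) sum to at least $1/(216\mu^2S)$. By (11) and (12), $\mathbb Ex_T\ge c\sqrt{\lambda\mu}\,\nu/(\mu^2S)$. Squaring proves the lemma. ∎

### G. Proof of Lemma 5

**The instance.** Assume $\zeta>0$ and set
$$
\theta^2=\frac M{1000R},\qquad U=\frac{\theta\zeta}\mu,\qquad\Lambda=\frac L8,\qquad\theta_j=\frac{j\theta}M,\qquad\lambda_j=\Lambda2^{-(j+M)}\quad(|j|\le M).
$$
Since $4\le M\le R$ and $\kappa/R\ge16^M$, we have
$$
\theta^2\le10^{-3},\qquad\textstyle\sum_j\lambda_j\le2\Lambda,\qquad\eta_\tau\Lambda\le\frac1{32},\qquad\zeta/\Lambda\le\theta U,\qquad\lambda_M\ge8M\mu R.
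$$
Use the labels $\epsilon_k$ of Appendix E. A client with label $1$ has the objective
$$
\tfrac\mu2(x^2+y^2)+\tfrac\Lambda2(y-\theta x)_+^2+\sum_{|j|\le M}\tfrac{\lambda_j}2(\theta_jx-y)_+^2-\zeta y.
$$
A client with label $-1$ has its reflection under $y\mapsto-y$. A client with label $0$ has $\frac\mu2(x^2+y^2)$. The smoothness constant is at most $\mu+3\Lambda(1+\theta^2)\le L$. The optimum is $0$, and $\|g_k\|\le\zeta$. Start at $0$.

Consider a step with label $1$ from a point with $x\ge0$. Write
$$
r=\theta x-y,\qquad o=(-r)_+,\qquad r_j=(\theta_jx-y)_+,\qquad P=\textstyle\sum_j\lambda_jr_j.
$$
With $q=1-\eta\mu$, the new values are
$$
\begin{aligned}
x^+&=qx+\eta\Lambda\theta o-\eta\textstyle\sum_j\lambda_j\theta_jr_j,\\
y^+&=qy-\eta\Lambda o+\eta P+\eta\zeta,\\
r^+&=qr+\eta\Lambda(1+\theta^2)o-\eta\textstyle\sum_j\lambda_j(1+\theta\theta_j)r_j-\eta\zeta.
\end{aligned}\tag{14}
$$
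Let $\phi=\theta$ if $y\ge\theta x$, let $\phi=-\theta$ if $y<-\theta x$, and let $\phi=y/x$ otherwise. We claim that
$$
\textstyle\sum_j\lambda_jr_j(\theta_j-\phi)\le4\theta P/M.\tag{15}
$$
If $r\le0$, all $r_j$ vanish. Otherwise let $j_0$ be the first index with $r_{j_0}>0$. Then $\theta_{j_0+l}-\phi\le(l+1)\theta/M$, and the weight $\lambda_{j_0+l}r_{j_0+l}$ is proportional to $2^{-l}(r_{j_0}+l\theta x/M)$. On $l\ge0$, the mean of $l+1$ is $2$ under the weights $2^{-l}$ and $4$ under the weights $l2^{-l}$. Truncation only lowers these means, which proves (15).

**An invariant set.** We show that all models stay in
$$
\mathcal K=\{x\ge0,\ \ |y|\le\theta x+\zeta/\Lambda,\ \ x^2+y^2\le9U^2\}.
$$
This set is convex, is symmetric in $y$, and contains $0$. It therefore suffices to check a step with label $1$. On $\mathcal K$ we have $\Lambda o\le\zeta$, $|y|\le4\theta U$ and $r\le7\theta U$.

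- If $y<-\theta x$, then (15) and $M\ge4$ give $\sum\lambda_j\theta_jr_j\le0$. Otherwise $r_j\le2\theta x$, so $\eta\sum\lambda_j\theta_jr_j\le qx$. In both cases $x^+\ge0$.
- If $r\le0$, then $0\le-r^+\le(1-\eta\Lambda)o+\eta\zeta\le\zeta/\Lambda$. If $r>0$, then $r_j\le r$, so $r^+\ge-\eta\zeta\ge-\zeta/\Lambda$.
- The quantity $\tilde r=-\theta x-y$ obeys $\tilde r^+\le q\tilde r+\eta\Lambda o-\eta\zeta\le\zeta/\Lambda$.
- By (4), the new squared norm is at most $9qU^2+8\eta\mu U^2+2\eta^2\zeta^2$. This is at most $9U^2$, because $2\eta\zeta^2\le\zeta^2/\Lambda\le\mu U^2$.

**A potential.** Define
$$
W(x,y)=\max_{|\alpha|\le\theta}\frac{x+\alpha y}{\sqrt{1+\alpha^2}}\le\|(x,y)\|.
$$
For $x\ge0$, the maximum is attained at $\alpha=\phi$. Evaluate the same linear form at the new point. Since $o(\theta-\phi)=0$, (14) and (15) give
$$
W^+\ge qW+\frac{\eta\,(\phi\zeta-4\theta P/M)}{\sqrt{1+\phi^2}}\ge qW+0.99\,\eta\theta\zeta-\mathbf 1_{\{r>0\}}\,\eta\Big(\frac{4\theta P}M+2\theta\zeta\Big).\tag{16}
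$$
The reflected inequality holds for label $-1$. For label $0$ we have $W^+=qW$.

**Loss in a round.** By the second bullet, the steps with $r>0$ form an initial segment of the round. On these steps, (14) gives
$$
(r^+)_+\le r-\eta P/2,\qquad r^++\zeta/\lambda_M\le(1-\eta\lambda_M)(r+\zeta/\lambda_M).
$$
The first inequality gives $\sum\eta P\le14\theta U$. By the second inequality and $\log(1+u)\le\sqrt u$, the rates of these steps sum to at most
$$
\frac1{\lambda_M}\log\Big(1+\frac{7\theta U\lambda_M}\zeta\Big)+\frac1{4L}\le\sqrt{\frac{7\theta^2}{\lambda_M\mu}}+\frac1{4L}\le\frac{0.03}{\mu R}.
$$
The subtracted terms in (16) therefore total at most $56\theta^2U/M+0.06U/R=0.116U/R$ per model and round.

**Loss at an aggregation.** On $\mathcal K$ we have $x\le W\le x+4\theta^2U$. Averaging thus lowers the mean of $W$ by at most $4\theta^2U$. The $R/\Delta$ aggregations together cost at most $0.004U$, since $M\le\Delta$.

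Average (16) over the models and unroll it. By (9),
$$
\|w_T\|\ge W(w_T)\ge\big(\tfrac23\cdot0.99\,(1-1/e)-0.12\big)U\ge U/4.
$$
Since $U^2=M\zeta^2/(1000\mu^2R)$, the lemma follows. ∎

### H. Proof of Theorem 3

**Upper bound.** Under rotation, the vectors $g_{k(i,t)}$ sum to zero over any $EN$ consecutive steps. Their sum over any interval is therefore $\sum_ln_lg_{\pi(l)}$, with deterministic $0\le n_l\le E$. Since $\sum_kg_k=0$, distinct terms have nonpositive expected inner product. Hence
$$\Big\|\eta\sum_tg_{k(i,t)}\Big\|_*^2\le h^2N\zeta^2.$$

If $Lh\Delta\le1$, repeat estimate (iii) of Appendix D with this bound. Otherwise take $u^i_\tau=-\eta\sum_tg_{k(i,t)}$, summed from the start of the stage or the last aggregation, whichever is later. Then (7) holds with $\sigma^2$ in place of $\sigma^2/N$. At the end of the stage, use $A\le2\|y\|_*^2+2\|u\|_*^2$.

In both cases Lemma 3 holds with $B$ replaced by
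$$
B'(\eta)=\frac\eta\mu\Big[\frac{\sigma^2}N+\sigma^2\min\{1,Lh\Delta\}\Big]+\kappa Nh^2\zeta^2.
$$
This function is non-decreasing and satisfies $B'(2\eta)\le4B'(\eta)$. The proof of Theorem 1 therefore gives the same noise terms, with heterogeneity term $\kappa N\zeta^2/(\mu^2R^2)$. Choosing the routing with the smaller bound yields $\mathcal R_3(m)$.

**Lower bound.** The quadratic instance, Lemma 5, and Lemma 4 with $\beta_k=0$ apply to every routing. By the argument of Appendix E, it remains only to prove the bound $c\frac{\zeta^2}{\mu^2R}\min\{1,\kappa m/R\}$ under (9).

Put $m'=\min\{\Delta,\lfloor N/2\rfloor\}\ge m/3$. Split each period into $\lceil\Delta/m'\rceil$ groups of at most $m'$ whole rounds. There are $S\le2R/m'$ groups, each with at least two steps because $E\ge2$.

Use no noise. Draw independent uniform signs $\epsilon_k$, let $\bar\epsilon$ be their mean, and put $\beta_k=\zeta(\epsilon_k-\bar\epsilon)$. Then $\sum_k\beta_k=0$ and $\frac1N\sum_k\beta_k^2\le\zeta^2$.

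Condition on the permutations. Fix a model and weights $a_\tau\ge0$ supported in one group. Let $\alpha_k$ be the total weight of the steps at client $k$, and let $\bar\alpha$ be the mean of the $\alpha_k$. Then $\sum a_\tau\gamma_\tau=\zeta\sum_k\epsilon_k(\alpha_k-\bar\alpha)$. At most $m'$ of the $\alpha_k$ are nonzero, so
$$
\sum_k(\alpha_k-\bar\alpha)^2\ge\Big(\frac1{m'}-\frac1N\Big)\Big(\sum a_\tau\Big)^2\ge\frac{(\sum a_\tau)^2}{2m'}.
$$
By (10), Lemma 4 applies with $\nu^2=\zeta^2/(6m')$. It gives the required bound on average over the signs, and hence for some fixed choice of signs. ∎
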